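\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\dB}{d_{\mathrm B}}

\title{Shadow Tomography Across Two Laboratories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Shadow tomography} estimates the expectations of $M$ known observables
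in an unknown quantum state, all to accuracy $\eps$. Jeronimo, Huang, and Liu,
and independently Grewal, Pelecanos, Spilecki, Tang, and Wright, proved that
$O(\eps^{-2}\log^2M)$ copies suffice in every dimension. Their measurements act
jointly on many copies, and also on all parts of each copy.

We ask whether the second kind of joint action is needed when the observables
themselves are local. Two laboratories share the state, every observable is a
product $A_j\otimes B_j$, and each laboratory may measure its halves of all the
copies collectively. We prove that, with unlimited classical communication,
\[
  \Omega\!\left(\frac{M}{\eps^2}\right)
\]
copies are necessary. Measuring the observables one at a time is therefore
optimal up to a logarithm. The bound is $\Omega(M/((q+1)\eps^2))$ with $q$ shared
ebits, and $\Omega(M/(r^2\eps))$ with $r$ quantum messages of any
dimension-independent length. We also give efficiently measurable product
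observables on $n+n$ qubits that need $2^{\Omega(n)}$ copies in two laboratories
and only $\mathrm{poly}(n)$ in one. All the hard states are unentangled.

Our main tool is an uncertainty relation that holds when the same unknown
observable is measured on far more than $\log M$ copies. We obtain it in two
ways, from random matrices and from a Ruzsa--Szemer\'edi-type arrangement of
Pauli operators. A two-sided correlation inequality on the Boolean cube then
converts it into a bound for all separable measurements.
\end{abstract}

\section{Introduction}

In Aaronson's shadow tomography problem~\cite{Aar18}, a small number of copies
of an unknown state must serve a long list of incompatible observables.
Jeronimo, Huang, and Liu~\cite{JHL26} and Grewal et al.~\cite{GPSTW26} proved
that, for any $M$ observables of norm at most one in any finite dimension, one
collective measurement on
\begin{equation}
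  O\!\left(\eps^{-2}\log(2M)\log(2M/\delta)\right)
  \label{eq:global}
\end{equation}
copies estimates every expectation within $\eps$, except with probability
$\delta$.

Now let the state be shared by Alice and Bob, and let the list consist of
correlators, as in a Bell experiment. Any one correlator is easy to estimate:
the parties measure their own factors and multiply the outcomes. Each party can
also apply Eq.~\eqref{eq:global} to its own observables. It is natural to hope
that the two abilities can be combined.

\begin{definition}[Two-laboratory shadow tomography]
\label{def:task}
Let $A_1,\ldots,A_M$ and $B_1,\ldots,B_M$ be known Hermitian operators of norm at
most one on finite-dimensional spaces $\cH_A$ and $\cH_B$. Put
$\theta_j(\rho):=\Tr(\rho\,A_j\otimes B_j)$. In a $T$-copy \emph{strategy}, Alice
holds the part of $\rho^{\otimes T}$ in $\cH_A^{\otimes T}$, Bob holds the part
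in $\cH_B^{\otimes T}$, and they produce estimates
$\widehat\theta_1,\ldots,\widehat\theta_M$. The strategy has \emph{accuracy
$\eps$} if, for every state $\rho$ on $\cH_A\otimes\cH_B$,
\[
  \mathbb P_\rho\Bigl[\max_{j}|\widehat\theta_j-\theta_j(\rho)|\le\eps\Bigr]
  \ge\frac23 .
\]
It is \emph{local} if it uses only local operations and classical communication.
\end{definition}

A local strategy has unlimited quantum memory in each laboratory, unlimited
computation, and any number of rounds. It may depend on the whole list.
Estimating the correlators one after another gives a local strategy with
$O(M\eps^{-2}\log(2M))$ copies. To our knowledge, no lower bound beyond the
$\Omega(\eps^{-2}\log M)$ of unrestricted shadow tomography was known for this
problem.

\subsection{Our results}

We show that the one-at-a-time strategy is nearly optimal. A \emph{reflection}
is a Hermitian unitary, and $c>0$ denotes a universal constant.

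\begin{theorem}[Linear lower bound]
\label{thm:linear}
Let $0<\eps\le1/12$, $q\ge0$, and $M\ge2q+1$. There are reflections
$A_1,\ldots,A_M$ on $O(M/\eps^2)$ qubits such that every local strategy of
accuracy $\eps$ for the observables $A_j\otimes A_j$, assisted by $q$ shared
ebits, uses
\[
  T\ge\frac{cM}{(q+1)\,\eps^2}
\]
copies.
\end{theorem}

For $q=0$ this is tight up to a factor $\log M$. By teleportation, the theorem
also covers strategies that exchange $q$ qubits in total. Thus a
polylogarithmic copy count costs $\widetilde\Omega(M)$ ebits or qubits.

The systems in Theorem~\ref{thm:linear} are large, so it leaves room for a bound
polynomial in $\log M$ and the number of qubits, as in~\cite{Aar18}. The next
result excludes such a bound.

\begin{theorem}[Exponential separation]
\label{thm:exponential}
For every $n\ge8$ divisible by four, there are $M=2^{O(n^2\log n)}$ reflections
$A_j$ on $n$ qubits, each with a circuit of size $\mathrm{poly}(n)$, such that
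every local strategy of accuracy $1/12$ for the observables $A_j\otimes A_j$ uses
more than $\frac13(3/2)^{n/4}$ copies.
\end{theorem}

A single laboratory needs $O(n^4\log^2n)$ copies for this list, by
Eq.~\eqref{eq:global}.

Alice could instead send all her systems to Bob in one message, whose length
grows with the dimension. If the message length is to be dimension-free as well,
many rounds are needed.

\begin{theorem}[Quantum messages]
\label{thm:rounds}
Let $0<\eps\le1/12$ and $M,q,r\ge1$. There are reflections $A_1,\ldots,A_M$ on
$O(M/\eps+rq)$ qubits with the following property. Suppose that parties with no
prior entanglement exchange $r$ messages, each made of $q$ qubits and any finite
number of classical bits, and that the last receiver estimates the observables
$A_j\otimes A_j$ with accuracy $\eps$. Then they use $T\ge cM/(r^2\eps)$ copies.
\end{theorem}

Finally, we determine how much Eq.~\eqref{eq:global} does help two laboratories.
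Describe a list by a bipartite graph $G$ whose vertices are the settings of the
two parties, with an edge $uv$ for each requested correlator $A_u\otimes B_v$.

\begin{corollary}
\label{cor:graph}
Let $G$ have $M\ge1$ edges and matching number $\nu(G)$, and let $0<\eps\le1/12$.
In the worst case over dimensions and observables, the number of copies needed
by a local strategy of accuracy $\eps$ is $\Omega(\nu(G)/\eps^2)$ and
$O(\nu(G)\log^2(2M)/\eps^2)$.
\end{corollary}

For example, a full table of $m\times m$ correlators costs
$\widetilde\Theta(m/\eps^2)$ copies. We do not know whether the bound of
Theorem~\ref{thm:linear} is tight for large $q$, or whether its case $q=0$ holds
with $O(\log M)$ qubits.

\subsection{Relation to previous work}

\textbf{Shadow tomography.}
The upper bounds of~\cite{Aar18,JHL26,GPSTW26} allow arbitrary operations within
a copy. The strong lower bounds that we know for product observables limit the
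operations \emph{between} copies. Chen, Cotler, Huang, and Li~\cite{CCHL21}
proved that single-copy measurements can require $\Omega(M/\eps^2)$ copies.
Li~\cite{Li26}, building on N\"oller et al.~\cite{NTGK25}, showed that a
polylogarithmic copy count requires batches of $\Omega(\log M)$ copies. Our
restriction is transverse to these, since each laboratory may use a single batch
of size $T$. We borrow from~\cite{CCHL21} the plan of testing the maximally mixed
state against randomly signed perturbations through a one-sided bound on
likelihood ratios. Their ratios factor over the copies, whereas ours do not.
Plain Pauli observables cannot be used for our test, because Bell sampling
estimates all their squared expectations~\cite{HKP21} and can be done qubit by
qubit.

\medskip\noindent
\textbf{Local discrimination and distributed estimation.}
Unentangled states can be harder to distinguish locally than
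globally~\cite{Ben99}. In data hiding~\cite{DLT02} and in distributed inner
product estimation~\cite{ALL22}, a single nonlocal observable is already hard to
estimate. Here each observable is easy, and only their number creates the
difficulty. Our dominating operator in Section~\ref{sec:separable} is a dual
certificate for separable discrimination in the sense of~\cite{BCJRWY15}. The
treatment of several quantum messages uses the decomposition of Yao and
Kremer~\cite{Yao93,Kre95} and the round-by-round argument of Jain,
Radhakrishnan, and Sen~\cite{JRS03}.

\medskip\noindent
\textbf{Locking and uncertainty relations.}
A short key can hide a long random string from anyone who must measure before
learning the key~\cite{DHLST04,HLSW04,FHS13}. The strong schemes of this kind
encode the whole string jointly. We need each bit to be encoded separately, by
the same map and under the same key. Our first construction uses a moment
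comparison of Haagerup and Thorbj{\o}rnsen~\cite{HT99} and
Buchholz~\cite{Buc01}; see also~\cite{Pis14}. The second adapts the use of nearly
orthogonal directions in the Ruzsa--Szemer\'edi graphs of Fischer et
al.~\cite{FLNRRS02}.

\medskip\noindent
\textbf{Reverse hypercontractivity.}
Lower bounds on the overlap of two nonnegative functions under noise go back to
Borell~\cite{Bor82,MORSS06}. For a small correlation $\gamma$, they lose a term of
order $\gamma$ in the exponent. Lemma~\ref{lem:correlation} shows that averaging
over the sign of $\gamma$ reduces the loss to order $\gamma^2$. This gives the
dependence on $\eps$ in Theorem~\ref{thm:linear}.

\subsection{Proof roadmap and organization}

\begin{figure}[h]
\centering\small
\begin{tabular}{lclcl}
\toprule
one laboratory && two laboratories && result\\
\midrule
random family (Cor.~\ref{cor:random}) &$\longrightarrow$&
separable measurements (Prop.~\ref{prop:separable}) &$\longrightarrow$&
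Thm.~\ref{thm:linear}\\
Pauli family (Prop.~\ref{prop:pauli}) &$\longrightarrow$&
separable measurements (Prop.~\ref{prop:separable}) &$\longrightarrow$&
Thm.~\ref{thm:exponential}\\
random family (Prop.~\ref{prop:random}) &$\longrightarrow$&
quantum messages (Prop.~\ref{prop:messages}) &$\longrightarrow$&
Thm.~\ref{thm:rounds}\\
\bottomrule
\end{tabular}
\caption{The three lower bounds.}
\end{figure}

In our hard states, measuring one unknown observable $A_j$ on every copy would
give Alice and Bob two uniformly random strings that are slightly correlated.
Neither party sees anything unusual on its own. We first show that, whatever a
party measures, its string remains unpredictable for most $j$. We then show that
two such parties cannot detect the correlation.

Section~\ref{sec:families} defines unpredictability and the two families of
observables, and Section~\ref{sec:unpredictable} analyzes both families.
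Section~\ref{sec:separable} treats classical communication and shared
entanglement, and Section~\ref{sec:messages} treats quantum messages.
Section~\ref{sec:final} chooses the parameters and proves the results above. The
random matrix estimate is in Appendix~\ref{app:moments}.

\section{Labelled families and the two constructions}
\label{sec:families}

\subsection{Keys, labels, and predictability}

\begin{definition}
A \emph{labelled family} with $m$ keys and $R$ labels is a collection of
traceless reflections $A_{j,v}$ on a space $\cK$, for $j\in[m]$ and $v\in[R]$. It
defines the traceless reflections
\[
  A_j:=\sum_{v\in[R]}\proj v\otimes A_{j,v}
  \qquad\text{on}\qquad \cH:=\mathbb C^R\otimes\cK .
\]
\end{definition}

Throughout, $D:=\dim\cH$ and $\gamma:=3\eps\le1/4$. The hard states on
$\cH\otimes\cH$ are
\begin{equation}
  \rho_0:=\frac{I}{D^2},\qquad
  \rho_{j,s}:=\frac{I+s\gamma\,A_j\otimes A_j}{D^2},
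  \qquad j\in[m],\ s\in\{\pm1\}.
  \label{eq:states}
\end{equation}
Each is diagonal in a product basis and has maximally mixed marginals. All
correlators $A_j\otimes A_j$ have mean zero in $\rho_0$, while the $j$-th has mean
$3s\eps$ in $\rho_{j,s}$. A strategy of accuracy $\eps$ therefore tells the two
cases apart by checking whether some estimate exceeds $\eps$ in absolute value.

In these states the labels are classical, uniform, and independent. They are not
secret. Their purpose is to make a key act differently on different copies, which
defeats methods such as Bell sampling.

For a law $P$ on $\{\pm1\}^T$, set
\[
  \mu_t:=\E_P[b_t\mid b_1,\ldots,b_{t-1}],
  \qquad
  \cV(P):=\sum_{t=1}^T\E_P\,\mu_t^2,
\]
with $\mu_t=0$ on histories of probability zero. Thus $\cV(P)=0$ exactly when $P$
is uniform. For labels $\mathbf v=(v_1,\ldots,v_T)$ and a state $\alpha$ on
$\cK^{\otimes T}$, measuring every copy with key $j$ produces the law
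\[
  P_j^{\alpha,\mathbf v}(b)
  :=\Tr\Bigl(\alpha\bigotimes_{t=1}^T\frac{I+b_tA_{j,v_t}}2\Bigr).
\]

\begin{definition}
A labelled family is \emph{$\kappa$-unpredictable on $T$ copies} if, for every
sequence $\mathbf v$ of $T$ distinct labels and every state $\alpha$ on
$\cK^{\otimes T}$,
\[
  \frac1m\sum_{j=1}^m\cV\bigl(P_j^{\alpha,\mathbf v}\bigr)\le\kappa T .
\]
\end{definition}

The state $\alpha$ may be entangled across all the copies. It will later be a
normalized measurement effect of one party.

\subsection{The random family}
\label{subsec:random}

Choose independent Haar-random unitaries $U_{j,v}$ on $\mathbb C^d$, and put
\[
  A_{j,v}:=\begin{pmatrix}0&U_{j,v}\\U_{j,v}^\dagger&0\end{pmatrix}
  \qquad\text{on}\qquad\cK=\mathbb C^{2d}.
\]

\subsection{The Pauli family}
\label{subsec:pauli}

Fix $k\ge2$ and put $h:=64k$. The labels are $R=4^k$ vectors in $\{\pm1\}^h$ such
that
\begin{equation}
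  |\langle v,w\rangle|\le h/4\qquad\text{for distinct labels }v,w.
  \label{eq:code}
\end{equation}
We take them to be the words of a binary linear code, written as signs. Such a
code exists. Indeed, by Hoeffding's inequality and a union bound over nonzero
messages, a random linear map $\mathbb F_2^{2k}\to\mathbb F_2^h$ violates
Eq.~\eqref{eq:code} with probability at most $4^k\cdot2e^{-h/32}<1$.

Cut the cycle $\mathbb Z_{3h}$ into six consecutive arcs of $h/2$ points each.
Assign to the arcs, in order, the two-qubit Pauli operators
\[
  X\otimes I,\quad I\otimes X,\quad Y\otimes I,\quad I\otimes Y,\quad
  Z\otimes I,\quad I\otimes Z,
\]
and let $S(\phi)$ be the operator on the arc containing $\phi$. Two properties
are immediate.
\begin{enumerate}
\item[(a)] $S(\phi)$, $S(\phi+h)$, and $S(\phi+2h)$ are $X$, $Y$, and $Z$ on one
qubit, in some order.
\item[(b)] If $\phi$ and $\phi'$ are at cyclic distance at most $h/2$, then
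$S(\phi)$ and $S(\phi')$ are equal or act on different qubits, so they commute.
\end{enumerate}
A key is a tuple $\mathbf z=(z_1,\ldots,z_k)$ with $z_i\in\mathbb Z_{3h}^h$, and
\[
  A_{\mathbf z,v}:=\bigotimes_{i=1}^kS(\langle z_i,v\rangle).
\]
There are $(3h)^{hk}$ keys. The reflection $A_{\mathbf z}$ acts on $2k$ label
qubits and $2k$ further qubits. It has a circuit of size $\mathrm{poly}(k)$:
compute the codeword and the $k$ inner products, apply the selected Pauli
operators, and uncompute.

\section{Unpredictability of the two families}
\label{sec:unpredictable}

A single-copy uncertainty relation is not enough here. The other copies are
measured with the same key, so they could act as a quantum memory that reveals
the outcome on the remaining copy. The two families prevent this for different
reasons.

\subsection{An operator inequality for the random family}

For the random family, the point is that a predictor is a function of few bits
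compared with $d$. We allow it an extra register of dimension $Q$, which is
needed in Section~\ref{sec:messages}.

\begin{proposition}
\label{prop:random}
For all integers $m,R,T,Q\ge1$, there is a labelled family with $m$ keys and $R$
labels, in which $\cK$ consists of $O(T+\log(mRQ))$ qubits, with the following
property. Let $v_1,\ldots,v_T$ be distinct labels and let $t\in[T]$. For each $j$,
let $f_j$ map $\{\pm1\}^{[T]\setminus\{t\}}$ to Hermitian operators of norm at
most one on $\mathbb C^Q$, and put
\[
  F_j:=\sum_bf_j(b)\otimes\bigotimes_{u\ne t}\frac{I+b_uA_{j,v_u}}2 .
\]
Then
\begin{equation}
  \sum_{j=1}^mF_j\otimes A_{j,v_t}
  \preceq\Bigl(52I+\frac12\sum_{j=1}^mF_j^2\Bigr)\otimes I .
  \label{eq:operator}
\end{equation}
\end{proposition}

\begin{proof}
Use the family of Section~\ref{subsec:random}. First fix the labels, $t$, and the
functions $f_j$. Since the labels are distinct, the operators $F_j$ are
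independent of the reflections with label $v_t$. Condition on the $F_j$ and set
\[
  W:=100I+\sum_jF_j^2,\qquad H_j:=10\,W^{-1/2}F_jW^{-1/2}.
\]
From $W^{-1}\preceq I/100$ we get
$\sum_jH_j^2\preceq W^{-1/2}(\sum_jF_j^2)W^{-1/2}\preceq I$. By
Lemma~\ref{lem:moments}, $\|\sum_jH_j\otimes A_{j,v_t}\|\le5$ except with
probability at most $Q(2d)^T(4/5)^d$. Conjugating by $W^{1/2}$ then gives
$\sum_jF_j\otimes A_{j,v_t}\preceq\frac12W\otimes I$. This is
Eq.~\eqref{eq:operator} with $50$ in place of $52$.

The operator-norm unit ball of Hermitian $Q\times Q$ matrices contains a
$(1/m)$-net with at most $(3m)^{Q^2}$ points. Take a union bound over the labels,
over $t$, and over all functions $f_j$ with values in the net. The total failure
probability is at most
\[
  TR^T(3m)^{mQ^22^T}\cdot Q(2d)^T(4/5)^d .
\]
This is less than one for a power of two $d$ with $\log d=O(T+\log(mRQ))$. Fix a
family for which no failure occurs.

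For general $f_j$, rounding each value to the net changes $F_j$ by at most $1/m$
in norm, and $F_j^2$ by at most $2/m$. Each side of Eq.~\eqref{eq:operator}
therefore changes by at most one.
\end{proof}

\begin{corollary}
\label{cor:random}
The family of Proposition~\ref{prop:random} with $Q=1$ is
$(104/m)$-unpredictable on $T$ copies.
\end{corollary}

\begin{proof}
Fix $\alpha$, $\mathbf v$, and $t$. Let $f_j$ be the conditional mean $\mu_t$ of the
law $P_j^{\alpha,\mathbf v}$. In the state $\alpha$, both $F_j\otimes A_{j,v_t}$ and
$F_j^2\otimes I$ have expectation $\E\mu_t^2$. If $\Sigma$ is the sum of these
quantities over $j$, then Eq.~\eqref{eq:operator} gives $\Sigma\le52+\Sigma/2$.
Hence $\Sigma\le104$. Now sum over $t$.
\end{proof}

\subsection{Keys that conflict on only one copy}

For the Pauli family, we find many keys whose observables are incompatible on a
chosen copy and commute on all the others.

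\begin{proposition}
\label{prop:pauli}
The Pauli family is $(2/3)^k$-unpredictable on $T$ copies for every $T$.
\end{proposition}

\begin{proof}
Fix distinct labels $v_1,\ldots,v_T$, a state $\alpha$, an index $t$, and a key
$\mathbf z$. For $\xi\in\{0,1,2\}^k$, define the key
\[
  \mathbf z^\xi:=(z_1+\xi_1v_t,\ldots,z_k+\xi_kv_t).
\]

Consider a copy $u\ne t$. By Eq.~\eqref{eq:code}, the three values of
$\langle z_i+\xi_iv_t,v_u\rangle$ are at pairwise cyclic distance at most $h/2$.
By property (b), all $3^k$ operators $A_{\mathbf z^\xi,v_u}$ commute. Measure them
jointly on every copy $u<t$. Let $o$ be the complete outcome, and let $\alpha_o$
be the conditional state of copy $t$. For each $\xi$, the bits
$b_1,\ldots,b_{t-1}$ belonging to the key $\mathbf z^\xi$ are functions of $o$.
Conditional Jensen's inequality shows that, under this key,
\begin{equation}
  \E\mu_t^2\le\E_o\bigl(\Tr\alpha_oA_{\mathbf z^\xi,v_t}\bigr)^2 .
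  \label{eq:refine}
\end{equation}

On copy $t$ we have $\langle z_i+\xi_iv_t,v_t\rangle=\langle z_i,v_t\rangle+\xi_ih$.
By property (a), the operators $A_{\mathbf z^\xi,v_t}$ run once through
$\{X,Y,Z\}^{\otimes k}$ on a fixed set of $k$ qubits. The squared Pauli
expectations of a $k$-qubit state $\sigma$ sum to $2^k\Tr\sigma^2\le2^k$. So the
average of Eq.~\eqref{eq:refine} over $\xi$ is at most $(2/3)^k$.

If $\mathbf z$ is a uniform key, then so is each $\mathbf z^\xi$. Averaging over
$\mathbf z$ and summing over $t$ completes the proof.
\end{proof}

\section{Likelihood ratios of separable measurements}
\label{sec:separable}

\subsection{A two-sided correlation inequality}

For laws $P,P'$ on $\{\pm1\}^T$, define
\[
  L_\gamma(P,P'):=\E_{(b,b')\sim P\times P'}\prod_{t=1}^T(1+\gamma b_tb'_t).
\]

\begin{lemma}
\label{lem:correlation}
For $|\gamma|\le1/4$,
\[
  \frac{L_\gamma(P,P')+L_{-\gamma}(P,P')}2
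  \ge\exp\Bigl(-2\gamma^2\bigl(\cV(P)+\cV(P')\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\mu_t$ and $\mu'_t$ be the conditional means of $P$ and $P'$. Write
\[
  w_t:=(b_t-\mu_t)(b'_t-\mu'_t),\qquad
  r_t:=b_tb'_t-w_t=\mu_t\mu'_t+\mu_t(b'_t-\mu'_t)+\mu'_t(b_t-\mu_t).
\]
On the support of $P\times P'$ we have $|w_t|<4$. Let $\Gamma$ have the positive
density $\prod_t(1+\gamma w_t)$ with respect to $P\times P'$. Given the joint past,
$w_t$ averages to zero over either one of the two new bits. Hence $\Gamma$ is a
probability law, and under it $b_t$ and $b'_t$ still have conditional means
$\mu_t$ and $\mu'_t$ given the joint past. In particular, its marginals are $P$
and $P'$.

Jensen's inequality and $\log x\ge1-1/x$ give
\[
  \log L_\gamma
  \ge\sum_t\E_\Gamma\log\frac{1+\gamma b_tb'_t}{1+\gamma w_t}
  \ge\sum_t\E_\Gamma\frac{\gamma r_t}{1+\gamma b_tb'_t}.
\]
Let $\E_t$ denote expectation under $P\times P'$ given the joint past. Then
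$\E_tr_t=\mu_t\mu'_t$ and
$\E_tr_t^2=\mu_t^2+\mu_t'^2-\mu_t^2\mu_t'^2$. Since
$1+\gamma w_t=1+\gamma b_tb'_t-\gamma r_t$, the conditional expectation of the
$t$-th term under $\Gamma$ equals
\[
  \E_t\Bigl[\gamma r_t-\frac{\gamma^2r_t^2}{1+\gamma b_tb'_t}\Bigr]
  \ge\gamma\mu_t\mu'_t-\frac43\gamma^2(\mu_t^2+\mu_t'^2).
\]
Therefore
\begin{equation}
  \log L_\gamma\ge\gamma\sum_t\E_\Gamma[\mu_t\mu'_t]
  -\frac43\gamma^2\bigl(\cV(P)+\cV(P')\bigr).
  \label{eq:jensen}
\end{equation}

We next bound correlations under $\Gamma$. Any real functions $f(b)$ and $g(b')$
have martingale expansions
\[
  f=\E f+\sum_tf_t\,(b_t-\mu_t),\qquad g=\E g+\sum_tg_t\,(b'_t-\mu'_t),
\]
where $f_t$ and $g_t$ depend only on the earlier bits of $b$ and $b'$,
respectively. Here $\operatorname{Var}f=\sum_t\E f_t^2(1-\mu_t^2)$, and similarly
for $g$. Under $\Gamma$, increments with different indices are orthogonal, and
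the conditional mean of $w_t$ is $\gamma(1-\mu_t^2)(1-\mu_t'^2)$. By
Cauchy--Schwarz,
\[
  |\operatorname{Cov}_\Gamma(f,g)|
  =\Bigl|\gamma\sum_t\E_\Gamma f_tg_t(1-\mu_t^2)(1-\mu_t'^2)\Bigr|
  \le|\gamma|\sqrt{\operatorname{Var}f\,\operatorname{Var}g}.
\]
Taking $f=\mu_t$ and $g=\mu'_t$ gives
\[
  \gamma\,\E_\Gamma[\mu_t\mu'_t]
  \ge\gamma\,\E_P\mu_t\,\E_{P'}\mu'_t
  -\frac{\gamma^2}2\bigl(\E_P\mu_t^2+\E_{P'}\mu_t'^2\bigr).
\]
Insert this in Eq.~\eqref{eq:jensen}. As $\frac43+\frac12<2$,
\[
  \log L_\gamma\ge\gamma\sum_t\E_P\mu_t\,\E_{P'}\mu'_t
  -2\gamma^2\bigl(\cV(P)+\cV(P')\bigr).
\]
The first term is odd in $\gamma$. Add the bounds for $\gamma$ and $-\gamma$, and
apply the arithmetic--geometric mean inequality.
\end{proof}

\subsection{A dominating operator}

Call an operator \emph{separable} if it is a sum of products $X\otimes Y$ of
positive operators belonging to Alice and Bob. The effect of any event in a local
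strategy is separable, however many rounds it uses. Define
\[
  \sigma_0:=\rho_0^{\otimes T},\qquad
  \sigma_1:=\E_{j,s}\,\rho_{j,s}^{\otimes T},
\]
where $j$ and $s$ are uniform.

\begin{lemma}
\label{lem:dominate}
Suppose that the family is $\kappa$-unpredictable on $T$ copies, with
\begin{equation}
  32\gamma^2\kappa T\le1\qquad\text{and}\qquad R\ge8T^2 .
  \label{eq:conditions}
\end{equation}
There is a separable operator $\Upsilon$ with $\Tr\Upsilon\le1.26$ such that
$\Tr(N\sigma_x)\le\Tr(N\Upsilon)$ for every separable $N$ and both
$x\in\{0,1\}$.
\end{lemma}

\begin{proof}
Both $\sigma_0$ and $\sigma_1$ are block diagonal in Alice's labels $\mathbf v$ and
Bob's labels $\mathbf w$. Let $\sigma_{\rm rep}$ be the part of $\sigma_0$ on the
blocks in which $\mathbf v$ or $\mathbf w$ contains a repetition. Its trace is at
most $T^2/R\le1/8$. Put
\[
  \Upsilon:=e^{1/8}\sigma_1+\sigma_{\rm rep}.
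\]
This operator is separable, has trace at most $e^{1/8}+1/8<1.26$, and satisfies
$\Upsilon\succeq\sigma_1$.

For $x=0$ it suffices to take $N=X\otimes Y$ and compare block by block. Blocks
with a repetition are covered by $\sigma_{\rm rep}$. For any other block, let
$X_{\mathbf v}$ and $Y_{\mathbf w}$ be the corresponding diagonal blocks of $X$ and
$Y$. We may assume that they are nonzero, and normalize them to states $\alpha$
and $\beta$. The contribution of this block to $\Tr(N\sigma_1)$, divided by its
contribution to $\Tr(N\sigma_0)$, is
\[
  \E_{j,s}\Tr\Bigl[(\alpha\otimes\beta)
  \bigotimes_t\bigl(I+s\gamma A_{j,v_t}\otimes A_{j,w_t}\bigr)\Bigr]
  =\E_{j,s}\,L_{s\gamma}\bigl(P_j^{\alpha,\mathbf v},P_j^{\beta,\mathbf w}\bigr).
\]
By Lemma~\ref{lem:correlation}, Jensen's inequality over $j$, and
unpredictability, this ratio is at least $e^{-4\gamma^2\kappa T}\ge e^{-1/8}$.
\end{proof}

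\subsection{Independent instances and shared entanglement}

\begin{proposition}
\label{prop:separable}
Under the hypotheses of Lemma~\ref{lem:dominate}, let $q\ge0$ and $\ell:=2q+1$.
Give each party the space $\cH^{\otimes\ell}$, and consider the $\ell m$ observables
obtained by placing some $A_j\otimes A_j$ on one of the $\ell$ pairs of factors. No
local strategy with $T$ copies and $q$ ebits has accuracy $\eps$ for this list.
\end{proposition}

\begin{proof}
For $x\in\{0,1\}^\ell$, let the $i$-th pair of factors be in the state $\rho_0$ if
$x_i=0$, and in an independently chosen uniform $\rho_{j,s}$ if $x_i=1$. The
averaged $T$-copy input is $\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_\ell}$.
Accurate estimates determine $x$, as explained after Eq.~\eqref{eq:states}. An
accurate strategy thus gives a POVM with separable effects $N_x$ such that
\[
  \frac23\le\Tr\bigl[N_x(\sigma_{x_1}\otimes\cdots\otimes\sigma_{x_\ell}
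  \otimes\Phi)\bigr]\qquad\text{for every }x,
\]
where $\Phi$ is the state of the ebits.

We have $\Phi\preceq2^q\tau$ for the separable state
$\tau:=2^{-q}\sum_{a=1}^{2^q}\proj{aa}$. After this replacement, replace the factors
$\sigma_{x_i}$ by $\Upsilon$ one at a time. At each step all the other factors are
separable, so contracting $N_x$ against them leaves a separable operator. By
Lemma~\ref{lem:dominate}, no step decreases the trace. Averaging over $x$ and using
$\sum_xN_x=I$, we obtain
\[
  \frac23\le2^{q-\ell}(\Tr\Upsilon)^\ell\le2^q\cdot0.63^{2q+1}\le0.63,
\]
which is false.
\end{proof}

\section{Quantum messages of dimension-free length}
\label{sec:messages}

Write $\dB(\omega,\omega')^2:=2-2\|\sqrt\omega\sqrt{\omega'}\|_1$ for the squared
Bures distance between states. It is jointly convex, does not increase under
channels, and is at most $\|\sqrt\omega-\sqrt{\omega'}\|_2^2$. By Uhlmann's
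theorem, $\dB$ is the least distance between two given purifications after a
unitary on the purifying system. We also use the inequalities of Powers and
St{\o}rmer~\cite{PS70} and of Araki and Yamagami~\cite{AY81}:
\begin{equation}
  \|\sqrt V-\sqrt{V'}\|_2^2\le\|V-V'\|_1,
  \qquad
  \bigl\||X|-|X'|\bigr\|_2\le\sqrt2\,\|X-X'\|_2 .
  \label{eq:roots}
\end{equation}
Here $V,V'$ are positive, $X,X'$ are arbitrary, and $|X|:=(X^\dagger X)^{1/2}$.

Put $\lambda:=\sqrt\gamma$. For $a\in\{\pm1\}^T$, define states on
$\cH^{\otimes T}$ by
\[
  \alpha_0:=\frac I{D^T},\qquad
  \alpha_{j,a}:=\bigotimes_{t=1}^T\frac{I+\lambda a_tA_j}{D}.
\]
For uniform $a$,
\begin{equation}
  \E_a\,\alpha_{j,a}=\alpha_0,\qquad
  \E_a\,\alpha_{j,a}\otimes\alpha_{j,a}=\rho_{j,+1}^{\otimes T}.
  \label{eq:mixture}
\end{equation}

\subsection{One message}

\begin{lemma}
\label{lem:message}
Take the family of Proposition~\ref{prop:random}. Let
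$\cN(\cdot)=\sum_y\proj y\otimes\cN_y(\cdot)$ be a channel on $\cH^{\otimes T}$, where
each $\cN_y$ is completely positive with output space $\mathbb C^Q$. Then
\[
  \E_{j,a}\,\dB\bigl(\cN(\alpha_{j,a}),\cN(\alpha_0)\bigr)^2
  \le\frac{312\,\gamma T}m+\frac{T^2}R .
\]
\end{lemma}

\begin{proof}
By joint convexity we may condition on the labels, which are uniform in both
inputs. A repetition has probability at most $T^2/(2R)$ and so contributes at most
$T^2/R$. Fix distinct labels $v_1,\ldots,v_T$, and regard $\cN$ and the inputs as
defined on $\cK^{\otimes T}$. Put $K:=\dim\cK^{\otimes T}$ and
$\psi_j(a):=\sqrt{\cN(\alpha_{j,a})}$.

\medskip\noindent\textit{Changing one bit.}
Fix $t$, $j$, $y$, and the bits $a_u$ with $u\ne t$. Set
\[
  G:=\bigotimes_{u\ne t}(I+\lambda a_uA_{j,v_u}),\qquad
  \omega:=\frac{\cN_y(G\otimes I)}K,\qquad
  \Delta:=\frac{\cN_y(G\otimes A_{j,v_t})}K .
\]
The two values of $a_t$ give the output blocks $\omega\pm\lambda\Delta$, and
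$-\omega\preceq\Delta\preceq\omega$. The Hermitian operator
\[
  g:=2\int_0^\infty e^{-z\omega}\Delta\,e^{-z\omega}\,dz
\]
therefore satisfies $\|g\|\le1$ and $g\omega+\omega g=2\Delta$. Let
$\chi:=\Tr(g\Delta)=\Tr(g^2\omega)$. For $X_\pm:=\sqrt\omega\,(I\pm\lambda g/2)$,
\[
  X_\pm^\dagger X_\pm=\omega\pm\lambda\Delta+\frac{\lambda^2}4g\omega g,
  \qquad \|X_+-X_-\|_2=\lambda\sqrt\chi .
\]
Eq.~\eqref{eq:roots} and the triangle inequality through $|X_+|$ and $|X_-|$ give
\begin{equation}
  \bigl\|\sqrt{\omega+\lambda\Delta}-\sqrt{\omega-\lambda\Delta}\bigr\|_2^2
  \le(1+\sqrt2)^2\lambda^2\chi\le6\gamma\chi .
  \label{eq:flip}
\end{equation}

\noindent\textit{Summing over the keys.}
By the Choi correspondence, there are positive operators $\Omega_y$ on
$\mathbb C^Q\otimes\cK^{\otimes T}$ with
\[
  \Tr[\Omega_y(f^{\mathsf T}\otimes X)]=\frac{\Tr[f\,\cN_y(X)]}K
  \quad\text{for all }f,X,
  \qquad\sum_y\Tr\Omega_y=1 .
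\]
Put $F_{j,y}:=\E_a[g^{\mathsf T}\otimes G]$. This has the form required in
Proposition~\ref{prop:random}, with
\[
  f_j(b)=\E_a\Bigl[g^{\mathsf T}\prod_{u\ne t}(1+\lambda a_ub_u)\Bigr],
\]
which is a convex combination of Hermitian operators of norm at most one. Operator
convexity of the square gives
$F_{j,y}^2\preceq\E_a[(g^2)^{\mathsf T}\otimes G]$. Hence
\[
  \Tr[\Omega_y(F_{j,y}\otimes A_{j,v_t})]=\E_a\chi,\qquad
  \Tr[\Omega_y(F_{j,y}^2\otimes I)]\le\E_a\chi .
\]
For each $y$, take the trace of Eq.~\eqref{eq:operator} against $\Omega_y$. Summing
over $y$ and rearranging gives $\sum_{j,y}\E_a\chi\le104$.

\medskip\noindent\textit{Changing all the bits.}
Let $a^{(t)}$ be $a$ with bit $t$ flipped, and let $a'$ be an independent copy of
$a$. The Poincar\'e inequality on the cube and Eq.~\eqref{eq:flip} give
\[
  \E_{j,a,a'}\|\psi_j(a)-\psi_j(a')\|_2^2
  \le\frac12\sum_t\E_{j,a}\|\psi_j(a)-\psi_j(a^{(t)})\|_2^2
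  \le\frac{312\,\gamma T}m .
\]
Since $\alpha_0=\E_{a'}\alpha_{j,a'}$, convexity of $\dB^2$ completes the proof.
\end{proof}

\subsection{Several messages}

\begin{proposition}
\label{prop:messages}
Take the family of Proposition~\ref{prop:random} with $Q=2^{rq}$ and
$R\ge mT/\gamma$. If a $T$-copy strategy with $r$ messages, as in
Theorem~\ref{thm:rounds}, has accuracy $\eps$ for the observables
$A_j\otimes A_j$, then
\[
  2r\sqrt{313\,\gamma T/m}\ge\frac13 .
\]
\end{proposition}

\begin{proof}
By symmetry, assume that Alice sends the odd-numbered messages. Purify the inputs
and the operations. Let $\mathsf A$ and $\mathsf B$ be the private registers,
including the purifications, and let $\mathsf C$ be the message register. Step $i$
is a unitary on $\mathsf{AC}$ for odd $i$ and on $\mathsf{BC}$ for even $i$. The
sender keeps a record of all classical messages so far.

Fix $j$ and $a$. Let $\Psi^i_{xx'}$ be the global state vector after $i$ messages,
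where $x,x'\in\{0,1\}$ specify the inputs of Alice and Bob: $0$ stands for
$\alpha_0$ and $1$ for $\alpha_{j,a}$. For odd $i$, choose a unitary $U_i$ on
$\mathsf A$ that minimizes $\delta_i$ below, and for even $i$ choose it on
$\mathsf B$:
\begin{align*}
  \delta_i&:=\|\Psi^i_{10}-U_i\Psi^i_{00}\|,&
  e_i&:=\|\Psi^i_{11}-U_i\Psi^i_{01}\|&&(i\text{ odd}),\\
  \delta_i&:=\|\Psi^i_{01}-U_i\Psi^i_{00}\|,&
  e_i&:=\|\Psi^i_{11}-U_i\Psi^i_{10}\|&&(i\text{ even}).
\end{align*}
The initial states are products, so $\delta_0=e_0=0$.

\medskip\noindent\textit{Each input is hidden from the other party.}
Take $i$ odd and fix Bob's input to be $\alpha_0$; the even case is symmetric.
Expand every message in the computational basis. With $y$ denoting the classical
transcript, the global vector takes the form
\[
  \sum_y\sum_{z\in[2^q]^i}
  \ket{\phi_{y,z}}_{\mathsf A}\,\ket{y_i,z_i}_{\mathsf C}\,
  \ket{\phi'_{y,z}}_{\mathsf B},
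\]
where $\phi_{y,z}$ is linear in Alice's input vector and $\phi'_{y,z}$ does not
depend on it. Because Alice records $y$, the marginal on $\mathsf{BC}$ is a sum
over $y$ of completely positive images of her input. The $y$-th image is supported
on a fixed subspace of dimension at most $2^{iq}\le Q$. So the channel from her
input to $\mathsf{BC}$ factors through a channel of the kind in
Lemma~\ref{lem:message}. By Uhlmann's theorem and the choice of $R$,
\begin{equation}
  \E_{j,a}\,\delta_i^2\le313\,\gamma T/m .
  \label{eq:delta}
\end{equation}

\noindent\textit{Changing both inputs.}
For odd $i$, the unitary $U_{i-1}$ acts on $\mathsf B$, so it commutes with step $i$
and with $U_i$. Consecutive vectors in the list
\[
  \Psi^i_{11},\qquad U_{i-1}\Psi^i_{10},\qquad
  U_{i-1}U_i\Psi^i_{00},\qquad U_i\Psi^i_{01}
\]
are therefore at distances $e_{i-1}$, $\delta_i$, and $\delta_{i-1}$. Even $i$ is
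symmetric. Thus $e_i\le e_{i-1}+\delta_{i-1}+\delta_i$, and
$e_r\le2\sum_{i=1}^r\delta_i$.

The last receiver's view is unaffected by $U_r$. Replacing the last sender's input
$\alpha_{j,a}$ by $\alpha_0$ therefore changes the law of the estimates by at most
$e_r$ in total variation. By Eq.~\eqref{eq:mixture}, averaging over $a$ turns these
two experiments into the inputs $\rho_{j,+1}^{\otimes T}$ and $\rho_0^{\otimes T}$.
For an accurate strategy, their output laws differ by at least $1/3$. Hence
$\E_{j,a}e_r\ge1/3$, and Eq.~\eqref{eq:delta} gives the claim.
\end{proof}

\section{Two-laboratory shadow tomography}
\label{sec:final}

A strategy may ignore some of its copies. To prove a lower bound, it therefore
suffices to exclude one value of $T$. The value $T=0$ is always excluded, because
the states in Eq.~\eqref{eq:states} must be distinguished. Below we assume that
the chosen $T$ is positive, and we take $R$ for the random family to be the
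smallest admissible power of two.

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Put $\ell=2q+1$, $m=\lfloor M/\ell\rfloor$, and
$T=\lfloor m/(3328\gamma^2)\rfloor$, and take $R\ge8T^2$. By
Corollary~\ref{cor:random}, there is a family with $\kappa=104/m$, and
Eq.~\eqref{eq:conditions} holds. Use the list of
Proposition~\ref{prop:separable}, padded to length $M$ by repetitions. Every
accurate strategy needs more than
\[
  \frac m{3328\gamma^2}\ge\frac{M}{60000\,(2q+1)\eps^2}
\]
copies. Each party holds $\ell\cdot O(T+\log(mR))=O(M/\eps^2)$ qubits per copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponential}]
Use the Pauli family with $k=n/4$. It has $(3h)^{hk}=2^{O(n^2\log n)}$ keys and
$R=4^k$ labels, and $\kappa=(2/3)^k$ by Proposition~\ref{prop:pauli}. With
$\gamma=1/4$, Eq.~\eqref{eq:conditions} holds for
$T=\lfloor\frac13(3/2)^k\rfloor$. Apply Proposition~\ref{prop:separable} with
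$q=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Put $m=M$ and $T=\lfloor M/(40000\,r^2\eps)\rfloor$, and use the family of
Proposition~\ref{prop:messages}. Then
$2r\sqrt{313\gamma T/m}\le2\sqrt{939/40000}<1/3$, so no $T$-copy strategy is
accurate. Each party holds $O(T+\log(mRQ))=O(M/\eps+rq)$ qubits per copy.
\end{proof}

\subsection{Lists with shared settings}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
For the lower bound, place the observables of Theorem~\ref{thm:linear}, with $q=0$,
on the edges of a maximum matching. Put the identity on all other vertices.

For the upper bound, K\H{o}nig's theorem gives a vertex cover of size $\nu(G)$. Use a
separate batch of copies for each vertex $u$ of the cover, and suppose that $u$
belongs to Alice. She measures $\{(I\pm A_u)/2\}$ on each copy and sends the
outcomes to Bob. He now holds independent copies of
\[
  \omega:=\sum_{x\in\{\pm1\}}\proj x\otimes
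  \Tr_A\Bigl[\Bigl(\frac{I+xA_u}2\otimes I\Bigr)\rho\Bigr].
\]
For every neighbor $v$ of $u$, the observable $\sum_xx\proj x\otimes B_v$ has
expectation $\Tr(\rho\,A_u\otimes B_v)$ in $\omega$. By Eq.~\eqref{eq:global} with
$\delta=1/(3\nu(G))$, Bob estimates all of these from $O(\eps^{-2}\log^2(2M))$
copies. Bob's vertices are handled symmetrically, and a union bound over the cover
completes the proof.
\end{proof}

\appendix
\section{Moment bound for random reflections}
\label{app:moments}

The following estimate is a version of the bounds in~\cite{HT99,Buc01,Pis14}. We
include a proof because Proposition~\ref{prop:random} needs its explicit tail.

\begin{lemma}
\label{lem:moments}
Let $H_1,\ldots,H_m$ be Hermitian $K\times K$ matrices with
$\sum_jH_j^2\preceq I$, and let $U_1,\ldots,U_m$ be independent Haar-random
unitaries on $\mathbb C^d$. Then
\[
  \mathbb P\left[\Bigl\|\sum_jH_j\otimes
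  \begin{pmatrix}0&U_j\\U_j^\dagger&0\end{pmatrix}\Bigr\|>5\right]
  \le Kd\,(4/5)^d .
\]
\end{lemma}

\begin{proof}
The norm in question equals $\|\sum_jH_j\otimes U_j\|$. We compare it with a
Gaussian sum. Let $G,G_j,G'_j$ be independent $d\times d$ GUE matrices whose entries
have variance $1/d$.

Let $\pi$ be a pairing of $[2p]$, and let $H_\pi$ be the sum of
$H_{j_1}\cdots H_{j_{2p}}$ over the index sequences that are constant on each pair.
The map $V:=\sum_j\ket j\otimes H_j$ is a contraction. Read the word from right to
left. At the first member of a pair apply $V$, creating a new index register, and
at the second member apply $V^\dagger$ to that register. This writes $H_\pi$ as a
product of contractions, so $|\Tr H_\pi|\le K$. In Wick's formula, the pairings have
nonnegative weights whose sum is $c_p:=\E\Tr G^{2p}$. Therefore
\[
  \E\Tr\Bigl(\sum_jH_j\otimes G_j\Bigr)^{2p}\le Kc_p .
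\]
The Harer--Zagier recursion~\cite{HZ86} states that $c_0=c_1=d$ and
\[
  (p+2)c_{p+1}=(4p+2)c_p+\frac{p(4p^2-1)}{d^2}\,c_{p-1}.
\]
For $1\le p\le d$ this gives $c_{p+1}\le4c_p+4c_{p-1}$. By induction,
$c_d\le d\,5^d$.

The matrix $Y_j:=(G_j+iG'_j)/\sqrt2$ has independent complex Gaussian entries of
variance $1/d$. In its polar decomposition $Y_j=U_j|Y_j|$, the factor $U_j$ is Haar
distributed and independent of $|Y_j|$, and $\E|Y_j|=\eta I$ for a scalar $\eta$.
Since $\E\Tr|Y_j|^2=d$ and $\E\Tr|Y_j|^4=2d$, H\"older's inequality gives
$\eta\ge1/\sqrt2$.

For a random matrix $X$, let $\|X\|_*:=(\E\Tr|X|^{2d})^{1/(2d)}$. Conditional
Jensen's inequality and the triangle inequality give
\[
  \Bigl\|\sum_jH_j\otimes U_j\Bigr\|_*
  \le\sqrt2\,\Bigl\|\sum_jH_j\otimes Y_j\Bigr\|_*
  \le2\,\Bigl\|\sum_jH_j\otimes G_j\Bigr\|_*
  \le2\,(Kd\,5^d)^{1/(2d)} .
\]
By Markov's inequality, the probability in the statement is at most
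$Kd\,20^d/25^d$.
\end{proof}

\end{document}
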